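\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Sym}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Dynamical sampling of generic media]{The space-time trade-off in dynamical sampling of generic inhomogeneous media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an unknown real symmetric nearest-neighbor operator $B$ on the grid $\{0,\ldots,d\}^n$, with coefficients that vary from site to site, and an unknown initial state $x$. The states $B^\ell x$, or $e^{\ell B}x$, are observed at the sites whose coordinates are multiples of $m$. If $d$ is a sufficiently large multiple of $m$, we prove that almost every pair $(B,x)$ is determined by $(n+2)m^n+1$ time levels, up to signs at the unobserved sites, and that almost no pair is determined by $(n+2)m^n-1$ levels. Thus the observation time does not grow with the grid, and it equals the asymptotic number of unknowns per sensor to within one level. For irregular sensors with gaps at most $m$, in a large grid and on its faces, $O_n(m^n)$ levels suffice. We also give a reconstruction algorithm of Prony--Lanczos type, which uses a longer record.
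\end{abstract}
\maketitle

\section{Introduction.}

Dynamical sampling asks when a few sensors that are read many times can replace many sensors that are read once. If a signal evolves under a known convolution operator, the loss of all but every $m$-th coordinate can essentially be made up by $m$ time levels \cite{ADK}. Aldroubi and Krishtal \cite{AK} took up the case of an unknown operator. For almost every signal, their Krylov subspace method finds the spectrum of a convolution operator from $2m$ levels, and it finds the operator itself if the symbol is real, symmetric and decreasing. Tang \cite{T} treated convolutions on $\ZZ$. In these results the observation time depends only on the density of the sensors. This comes from translation invariance, which splits the problem into small ones by Poisson summation.

Much less is known when the medium is inhomogeneous; see the survey \cite{ACKM}. For general operators the methods of \cite{AK,CT} recover eigenvalues, and the time they need to find all of them grows with the size of the system. For unstructured matrices one cannot hope for more. A single trajectory determines such a matrix only if every coordinate is observed, and the number of levels must exceed the dimension \cite{G}.

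We show that, for symmetric operators on a grid, locality can take the place of invariance. A grid in $n$ dimensions carries about $n+2$ unknowns per site: $n$ couplings, a diagonal coefficient, and an initial value. With one sensor for every $m^n$ sites, a large grid therefore needs at least $(n+2)m^n$ time levels. Our main result, Theorem \ref{main}, says that on all sufficiently large grids one level more than this determines almost every operator and initial state, up to unavoidable signs. For instance, one sensor in each $10\times10$ block of a large planar grid suffices with $401$ readings and does not suffice with $399$.

The closest results outside dynamical sampling concern inverse problems on graphs. A symmetric network can be identified if it is both excited and observed on a zero forcing set \cite{BM,WTC}. Wave speeds are determined by one \emph{known} initial state observed on such a set, under a nonharmonicity condition \cite{MW}. Graphs satisfying a geometric two-points condition are determined by boundary spectral data, which include the normalization of the eigenvectors \cite{BILL}. Those theorems do not need generic coefficients, as ours does. On the other hand, we have no control over the source and no knowledge of it, and our record is too short for any one sensor to resolve the spectrum. Moreover, for $n\ge2$ the uniform sensor set cannot even start a zero forcing process, because each sensor has at least two unobserved neighbors. For differential equations, the recovery of coefficients and initial data from a passive measurement in continuous time is studied in \cite{F,FK}.

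We now fix the notation. For a finite connected graph $G=(V,E)$, let $\Sym(G)$ be the space of real symmetric matrices $B$, indexed by $V$, such that $B_{uv}=0$ unless $u=v$ or $uv\in E$. The entry on an edge $e$ is called a \emph{coupling} and is denoted by $a_e$. The standard basis of $\RR^V$ is $\{\delta_u\}$. The unknown is a pair
\[
\theta=(B,x)\in\Theta=\Sym(G)\times\RR^V\simeq\RR^N,\qquad N=2|V|+|E|,
\]
and ``almost every'' refers to Lebesgue measure. We fix a known real analytic function $f:\RR\to\RR$ whose derivative has no zeros. The main examples are $f(\lambda)=\lambda$, which gives a difference scheme, and $f(\lambda)=e^\lambda$, which gives the flow of the diffusion equation $\dot x=Bx$. For a set of \emph{sensors} $\Omega\subset V$, let $S_\Omega$ be the restriction to $\Omega$. The \emph{dynamical samples} and the \emph{sampling map} with $L$ levels are
\[
y_\ell(\theta)=S_\Omega f(B)^\ell x,\qquad Y_L=(y_0,\ldots,y_{L-1}).
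\]
These maps are real analytic on $\Theta$, by Cauchy's formula for $f(B)$.

If $Q$ is diagonal with entries $\pm1$, equal to $1$ on $\Omega$, then $(QBQ,Qx)$ has the same samples as $(B,x)$. We say that a collection of samples \emph{determines} $(B,x)$ if these are the only pairs in $\Theta$ that produce it. When the couplings are known to be positive, as they are for diffusion, this means that the pair is unique.

The \emph{grid} is the graph on $V=\{0,\ldots,d\}^n$ with edges $\{j,j+\one_i\}$, where $\one_i$ is the $i$-th unit vector of $\ZZ^n$. For lattice points, $|\cdot|$ is the $\ell^1$ norm and $\le$ is the coordinatewise order. Given an integer $m\ge2$, we call $\Omega$ \emph{$m$-dense} if for every $j\in V$ there is $\omega\in\Omega$ such that, for all $i$,
\begin{equation}\label{dense}
j_i-m<\omega_i\le j_i,\qquad\text{and}\qquad \omega_i=d\ \text{ if }\ j_i=d.
\end{equation}
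This bounds the gaps between sensors in the grid and on its faces. A \emph{product} set $\Omega_1\times\cdots\times\Omega_n$ is $m$-dense if each factor contains $0$ and $d$ and has gaps at most $m$. If $m$ divides $d$, the \emph{uniform} set $V\cap m\ZZ^n$ is of this kind.

The proof has three parts. In Section \ref{sec:one} we show that, once $Y_L$ has full rank, one more level almost surely fixes all later samples. In Section \ref{sec:rank} we give a condition for full rank in terms of shortest paths, valid on any graph, and verify it on grids. In Section \ref{sec:arrival} we use Krylov subspaces to show that the complete record determines almost every pair on a large grid. Section \ref{sec:main} contains the main theorem, a consequence for $\ZZ^n$, and the algorithm.

\section{The effect of one additional time level}\label{sec:one}

Full rank of a sampling map gives local uniqueness, as in \cite{G}, but it does not exclude distant solutions. We deal with those by using the fact that the dynamics acts on the set of unknowns. In this section $G$ and $\Omega$ are arbitrary.

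\begin{prop}\label{onemore}
Assume that the differential of $Y_L$ is injective at some point. Then almost every $\theta\in\Theta$ has the following property: if $\theta'\in\Theta$ and $Y_{L+1}(\theta')=Y_{L+1}(\theta)$, then $y_\ell(\theta')=y_\ell(\theta)$ for all $\ell\ge0$.
\end{prop}

\begin{proof}
Let $R$ be the open set where the differential is injective. By analyticity, $\Theta\setminus R$ is a null set. Since $Y_L$ is locally Lipschitz, $Y_L(\Theta\setminus R)$ has $N$-dimensional Hausdorff measure zero. Its preimage in $R$ is null, because $Y_L$ is locally bi-Lipschitz on $R$. It is therefore enough to consider the pairs in
\[
\Gamma=\{(\theta,\theta')\in R\times R:\ Y_{L+1}(\theta)=Y_{L+1}(\theta')\}.
\]

Fix $(\theta_0,\theta_0')\in\Gamma$. Choose a linear map $\pi$ into $\RR^N$ such that $\pi Y_L$ is an analytic diffeomorphism on a neighborhood $U'$ of $\theta_0'$. On a small open ball $U$ about $\theta_0$ define
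\[
\psi=(\pi Y_L|_{U'})^{-1}\circ\pi Y_L:\ U\to U'.
\]
Then $\Gamma\cap(U\times U')$ lies in the graph of $\psi$. If the analytic map $Y_{L+1}\circ\psi-Y_{L+1}$ is not identically zero, this part of $\Gamma$ projects to a null subset of $U$.

Suppose instead that $Y_{L+1}\circ\psi=Y_{L+1}$ on $U$. Put $\sigma_t(B,x)=(B,x+tf(B)x)$, so that
\[
y_\ell\circ\sigma_t=y_\ell+t\,y_{\ell+1}.
\]
For $\theta\in U$ and small $t$ we get
$Y_L(\sigma_t\psi\theta)=Y_L(\sigma_t\theta)=Y_L(\psi\sigma_t\theta)$.
The first equality is where the additional level is used. As $Y_L$ is injective on $U'$, it follows that $\sigma_t\psi\theta=\psi\sigma_t\theta$. Hence, if $y_\ell\circ\psi=y_\ell$ on $U$, then
\[
y_\ell(\psi\theta)+t\,y_{\ell+1}(\psi\theta)
=y_\ell(\psi\sigma_t\theta)=y_\ell(\sigma_t\theta)
=y_\ell(\theta)+t\,y_{\ell+1}(\theta),
\]
and so $y_{\ell+1}\circ\psi=y_{\ell+1}$ on $U$. By induction, all samples of $\theta$ and $\psi\theta$ agree.

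Countably many sets $U\times U'$ cover $\Gamma$, and the result follows.
\end{proof}

\section{Shortest paths and the rank of the sampling map}\label{sec:rank}

By Proposition \ref{onemore}, we need just one point of full rank. We look for it among matrices with very small couplings. Their eigenvectors are concentrated at single vertices, and the amplitudes in $x$ can be chosen so that only a few eigenvectors matter at each sensor. Bounding a rank from below by such a degeneration is a familiar device in tropical geometry; see \cite{D}.

Fix a diagonal matrix with distinct entries $\lambda^0_j$, $j\in V$. A nearby $B\in\Sym(G)$ has a simple eigenvalue $\lambda_j$ near $\lambda_j^0$, with an eigenvector $\varphi_j$ normalized by $\varphi_j(j)=1$. By the inverse function theorem, the eigenvalues $\lambda=(\lambda_j)$ and the couplings $a=(a_e)$ are analytic coordinates near $(\lambda^0,0)$. For a path $\gamma$ we write $a^\gamma=\prod_{e\in\gamma}a_e$. The following is a form of the standard perturbation expansion.

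\begin{lem}\label{paths}
For $j,u\in V$ we have, near $(\lambda^0,0)$,
\[
\varphi_j(u)=\sum_\gamma a^\gamma h_\gamma(\lambda,a),
\]
where $\gamma$ runs over the simple paths from $j$ to $u$, each $h_\gamma$ is analytic, and $h_\gamma(\lambda^0,0)\ne0$.
\end{lem}

\begin{proof}
If $a$ is supported on a set of edges containing no path from $j$ to $u$, then $B$ is block diagonal and $\varphi_j(u)=0$. Thus every monomial in the Taylor series of $\varphi_j(u)$ in $a$ is divisible by some $a^\gamma$. Assign each monomial to one such path. This gives the decomposition, and $h_\gamma(\lambda,0)$ is the coefficient of $a^\gamma$. To compute it, let $a$ be supported on $\gamma$. Cramer's rule for a tridiagonal matrix gives
\[
\varphi_j(u)=a^\gamma/\det(\lambda_j-B|_{\gamma\setminus\{j\}}).
\]
Hence $h_\gamma(\lambda,0)=\prod_v(\lambda_j-\lambda_v)^{-1}$, where $v$ runs over the vertices of $\gamma$ other than $j$.
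\end{proof}

\begin{cor}\label{cyclic}
Almost every $B\in\Sym(G)$ has simple spectrum and eigenvectors without zero entries. Equivalently, every $\delta_u$ is a cyclic vector of $B$.
\end{cor}

\begin{proof}
By Lemma \ref{paths}, this holds when $a$ is small and its support is a spanning tree. Hence none of the polynomials $\det(\delta_u,B\delta_u,\ldots,B^{|V|-1}\delta_u)$ vanishes identically.
\end{proof}

\begin{defn}\label{adm}
A \emph{weighting} consists of edge lengths $l_e>0$ and real numbers $\rho_j$, $j\in V$, and $\tau_\omega$, $\omega\in\Omega$. Let $\dist$ be the path distance for these lengths, and put
\[
\Delta(j,\omega)=\dist(j,\omega)-\rho_j-\tau_\omega .
\]
We say that $\omega$ \emph{hears} $j$ if $\Delta(j,\omega)<0$. The weighting is \emph{admissible} if the following hold.
\begin{enumerate}
\item The function $\Delta$ has no zeros. For each $j$, the minimum of $\Delta(j,\cdot)$ is negative and is attained at a single sensor $\omega(j)$.
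\item If $\omega$ hears $j$, there is a unique shortest path $\gamma(j,\omega)$ from $j$ to $\omega$.
\item The linear system
\begin{equation}\label{system}
g_j+\sum_{e\in\gamma(j,\omega)}t_e=0\qquad\text{whenever $\omega$ hears $j$}
\end{equation}
has only the zero solution $(g,t)\in\RR^V\times\RR^E$.
\end{enumerate}
The \emph{load} of a sensor $\omega$ is $\#\{j:\omega\text{ hears }j\}+\#\{j:\omega(j)=\omega\}$.
\end{defn}

Condition (3) asks that the edge lengths be infinitesimally determined by differences of distances to the sensors that hear each vertex. Distance differences on manifolds are studied in \cite{LS}.

\begin{thm}\label{criterion}
If there is an admissible weighting in which all loads are at most $L$, then the differential of $Y_L$ is injective almost everywhere.
\end{thm}

\begin{proof}
Write $x=\sum_jc_j\varphi_j$ and use $(\lambda,a,c)$ as coordinates on $\Theta$. With $\mu_j=f(\lambda_j)$ and $p(\mu)=(1,\mu,\ldots,\mu^{L-1})$, the samples at $\omega$ form the vector $\sum_jc_j\varphi_j(\omega)p(\mu_j)$. By analyticity, it suffices to prove injectivity at the point
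\[
\lambda=\lambda^0,\qquad a_e=\varepsilon^{l_e},\qquad c_j=\varepsilon^{-\rho_j}
\]
for some small $\varepsilon>0$.

Take a vector in the kernel and write its components as $\dot\lambda_j=s_j$, $\dot a_e=a_et_e$, $\dot c_j=c_jg_j$. Let $\nu$ be the maximum norm of $(s,t,g)$. After division by $\varepsilon^{\tau_\omega}$, the equation at $\omega$ reads
\begin{equation}\label{kernel}
\sum_j\big(\alpha_{j\omega}\,p(\mu_j)+\beta_{j\omega}\,p'(\mu_j)\big)=0.
\end{equation}
Here $\alpha_{j\omega}$ is $\varepsilon^{-\tau_\omega}$ times the derivative of $c_j\varphi_j(\omega)$ along our vector, and
$\beta_{j\omega}=\varepsilon^{-\tau_\omega}c_j\varphi_j(\omega)f'(\lambda_j)s_j$.

All estimates below are for $\varepsilon\to0$ and are uniform in the vector. By Lemma \ref{paths}, for every pair,
\begin{equation}\label{upper}
\alpha_{j\omega}=O(\varepsilon^{\Delta(j,\omega)}\nu),\qquad
\beta_{j\omega}=O(\varepsilon^{\Delta(j,\omega)}|s_j|).
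\end{equation}
If $\omega$ hears $j$, the path $\gamma=\gamma(j,\omega)$ dominates all others. With $h=h_\gamma(\lambda^0,0)\ne0$, we then have
\begin{align}
\alpha_{j\omega}&=\varepsilon^{\Delta(j,\omega)}\Big(h\Big(g_j+\sum_{e\in\gamma}t_e\Big)+O(\|s\|)+o(\nu)\Big),\label{alpha}\\
\beta_{j\omega}&=\varepsilon^{\Delta(j,\omega)}\big(hf'(\lambda_j)+o(1)\big)s_j.\label{beta}
\end{align}

Call $\alpha_{j\omega}$ \emph{principal} if $\omega$ hears $j$, and call $\beta_{j\omega}$ principal if $\omega=\omega(j)$. Let $W$ be the largest modulus of a principal coefficient. From \eqref{beta},
\begin{equation}\label{sj}
s_j=O(\varepsilon^{-\Delta(j,\omega(j))}W)=o(W).
\end{equation}
By \eqref{alpha}, the left sides of \eqref{system} are then $o(W)+o(\nu)$. That system is injective and does not depend on $\varepsilon$. Therefore $\nu=o(W)+o(\nu)$, and so $\nu=o(W)$.

It follows that every coefficient that is not principal is $o(W)$. For $\alpha_{j\omega}$ this is a consequence of \eqref{upper} and $\Delta(j,\omega)>0$. For $\beta_{j\omega}$ it is a consequence of \eqref{upper}, \eqref{sj} and $\Delta(j,\omega)>\Delta(j,\omega(j))$.

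Now fix $\omega$. At most $L$ coefficients in \eqref{kernel} are principal, and $\alpha_{j\omega}$ is principal whenever $\beta_{j\omega}$ is. The $\mu_j$ are distinct, so the vectors multiplying these coefficients are linearly independent, by Hermite interpolation. They do not depend on $\varepsilon$. Thus \eqref{kernel} bounds the principal coefficients by a constant times the largest of the others, and $W=o(W)$. For small $\varepsilon$ this forces $W=0$, and then $\nu=0$.
\end{proof}

We next construct a weighting of the grid. In the uniform case each site is heard by the sensor at the corner of its cell and by the next sensor in each positive coordinate direction.

\begin{prop}\label{gridrank}
Let $\Omega$ be an $m$-dense subset of the grid. Then the differential of $Y_L$ is injective almost everywhere for $L=2(3nm)^n$. If $\Omega$ is a product set, this holds for $L=(n+2)m^n$.
\end{prop}

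\begin{proof}
Put $D=nm$. List the sensors in increasing order of the number of their coordinates equal to $d$. Break ties by increasing sum of coordinates, and then arbitrarily. Let $\omega(j)$ be the last sensor $\omega$ in the list with $\omega\le j$, and define the \emph{cell} $C_\omega=\{j:\omega(j)=\omega\}$. The ordering and \eqref{dense} give:
\begin{itemize}
\item[(a)] $\omega(\omega)=\omega$ for every sensor;
\item[(b)] $|j-\omega(j)|<D$, and $\omega(j)_i=d$ if and only if $j_i=d$;
\item[(c)] if $j\le j'$, then $\omega(j)$ is not later than $\omega(j')$.
\end{itemize}
In particular, if $j\in C_\omega$ and $\omega\le v\le j$, then $v\in C_\omega$.

\emph{The weighting.} For the $k$-th sensor put $\tau_\omega=4Dk$, and let $\rho_j=6D-\tau_{\omega(j)}$. An edge inside a cell has length $1$. Any other edge joins some $v-\one_i\in C_\omega$ to $v\in C_{\omega'}$, where $\omega'$ is later than $\omega$. In this case we write $\omega\to\omega'$ and give the edge the length
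\[
4D+\tau_{\omega'}-\tau_\omega-|v-\omega'|>0.
\]
Define the \emph{cost} of a step from $u$ to $v$ as its length minus $\tau_{\omega(v)}-\tau_{\omega(u)}$. Then $\Delta(j,\omega')+6D$ is the least cost of a path from $j$ to $\omega'$, and the cheapest paths are the shortest ones. A step inside a cell costs $1$. A step that enters a later cell $C_{\omega'}$ at $v$ costs $4D-|v-\omega'|>3D$. A step into an earlier cell costs more than $11D$.

Let $j\in C_\omega$. A path from $j$ to a sensor that does not change cells ends at $\omega$. The least cost of such a path is $|j-\omega|<D$, and it is attained exactly by the coordinatewise decreasing paths. A path whose only change of cell is an entry into a later cell $C_{\omega'}$ at $v$ costs at least
\begin{equation}\label{cost}
(|v-j|-1)+(4D-|v-\omega'|)+|v-\omega'|=4D+|v-j|-1.
\end{equation}
If $\omega\to\omega'$, going through $\omega$ shows that some path of this kind costs less than $6D$. All remaining paths cost more than $6D$. Hence $j$ is heard exactly by $\omega$ and by those $\omega'$ with $\omega\to\omega'$, and condition (1) of Definition \ref{adm} holds with the present $\omega(j)$.

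\emph{Every edge starts a shortest path.} Consider an edge $e=\{j,j+\one_i\}$ with $j\in C_\omega$. By (b), the ray from $j$ in the direction $\one_i$ leaves $C_\omega$ within $V$. Let $v=j+r\one_i$ be its first point outside $C_\omega$, and let $\omega'=\omega(v)$. Then $\omega\to\omega'$, so $\omega'$ hears both $j$ and $j+\one_i$. Since $\omega'$ is later than $\omega=\omega(v-\one_i)$, we cannot have $\omega'\le v-\one_i$. Thus $\omega'_i=v_i$, and every point of $C_{\omega'}$ other than $v$ is at $\ell^1$ distance greater than $r$ from $j$. The straight segment to $v$, followed by a decreasing path to $\omega'$, attains the bound \eqref{cost}. Consequently, every shortest path from $j$ to $\omega'$ starts with $e$.

Now perturb the lengths slightly so that they are linearly independent over the rationals. The relation of hearing and condition (1) are preserved. Shortest paths become unique and are among the former ones, so (2) holds.

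\emph{The linear system.} Let $(g,t)$ solve \eqref{system}. Subtracting the equations for $(j,\omega')$ and $(j+\one_i,\omega')$ gives
\begin{equation}\label{forward}
g_j+t_e=g_{j+\one_i}\qquad\text{for every edge }e=\{j,j+\one_i\}.
\end{equation}
If $j\in C_\omega\setminus\{\omega\}$, then $\gamma(j,\omega)$ starts with an edge $e=\{j-\one_i,j\}$ inside $C_\omega$. In the same way we get $g_j+t_e=g_{j-\one_i}$. Comparison with \eqref{forward} for this edge yields $g_j=g_{j-\one_i}$. Hence $g$ is constant on each cell. The equation for $(\omega,\omega)$ says that $g_\omega=0$. So $g=0$, and $t=0$ by \eqref{forward}. The weighting is admissible.

\emph{The loads.} The load of $\omega'$ is
\[
2|C_{\omega'}|+\sum_{\omega\to\omega'}|C_\omega|.
\]
For a product set the cells are boxes with at most $m^n$ points, and the sum has at most $n$ terms. In general, (b) shows that if $\omega'$ hears $j$, then all coordinates of $j-\omega'$ lie in $[-D,2D-2]$. So the load is at most $2(3D)^n$. Theorem \ref{criterion} completes the proof.
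\end{proof}

\section{Krylov subspaces and arrival times}\label{sec:arrival}

In this section $G$ is the grid and $\Omega$ is $m$-dense. Under any $B\in\Sym(G)$, an impulse at $u$ needs at least $|\omega-u|$ steps to reach the sensor $\omega$. We show that, away from the boundary, this property generically characterizes the impulse. Locating a point by arrival times is the idea of the boundary control method \cite{B}, which was used on graphs in \cite{BILL}. The difficulty here is that the sensors may be isolated.

Put
\[
D=nm,\qquad k=\lceil m^n\log|V|\rceil,\qquad K=(k+1)D,\qquad w=2(4K)^n.
\]
We assume that
\begin{equation}\label{large}
d\ge2^{n+1}w.
\end{equation}
For fixed $m$ and $n$ we have $w=O(\log^nd)$, so this holds for all large $d$. The sites in $[w,d-w]^n$ will be called \emph{central}. By \eqref{dense}, every cube in $V$ with $m$ points on a side contains a sensor. In particular, some sensor is central.

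\begin{lem}\label{partition}
If $u$ is central, then $V\setminus\{u\}$ can be partitioned into connected sets $P_\omega$, $\omega\in\Omega\setminus\{u\}$, such that $\omega\in P_\omega$ and $|P_\omega|\le|\omega-u|$.
\end{lem}

\begin{proof}
Given a sequence of directions $i(1),i(2),\ldots\in\{1,\ldots,n\}$, define a map $T$ on $\ZZ^n\setminus\{u\}$ by
\[
Tv=v\pm\one_i,\qquad i=i(|v-u|),
\]
with the plus sign if $v_i\ge u_i$ and the minus sign otherwise. This map is injective and increases the distance to $u$ by one. Along an orbit, the sign attached to each coordinate does not change.

We choose the directions at random. Cut the positive integers into consecutive blocks of length $D$. For each block, independently, take $z$ uniformly in $\{0,\ldots,m-1\}^n$. Begin the block with $z_1$ steps in direction $1$, then $z_2$ steps in direction $2$, and so on, and complete it with steps in direction $1$. Conditionally on its position at the start of a block, an orbit visits a uniformly distributed point of a cube with $m$ points on a side. If that cube lies in $V$, the orbit meets a sensor with probability at least $m^{-n}$.

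For $v\in[K,d-K]^n\setminus\{u\}$, the first $K$ steps of the orbit include $k$ full blocks, and the corresponding cubes lie in $V$. The probability that $v,Tv,\ldots,T^Kv$ all miss $\Omega$ is therefore at most $(1-m^{-n})^k<1/|V|$. Fix a sequence for which this happens for no such $v$.

Call $v\in V\setminus\{u\}$ \emph{covered} if one of $v,Tv,\ldots,T^Kv$ is a sensor, and assign $v$ to the first such sensor. Coordinates are monotone along an orbit, so the intermediate points lie in $V$. The points assigned to $\omega$ form a path $P_\omega$ ending at $\omega$. Their distances to $u$ are distinct elements of $\{1,\ldots,|\omega-u|\}$, and so $|P_\omega|\le|\omega-u|$.

An uncovered point of $V\setminus\{u\}$ lies outside $[K,d-K]^n$, and it is within distance $D$ of a sensor. Since $w>K+D$, that sensor is not $u$, and $u$ is not a neighbor of the point. Take the uncovered points in increasing order of their distance to the covered set, and add each to the part containing a neighbor that is one step closer. The parts remain connected. A part $P_\omega$ that has been enlarged lies within distance $K+D$ of $\omega$ and contains a point outside $[K,d-K]^n$. Since $K\ge2D$, we get
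\[
|P_\omega|\le(2K+2D+1)^n\le(4K)^n\le w-2K-D\le|\omega-u|.\qedhere
\]
\end{proof}

\begin{lem}\label{arrival}
For almost every $B\in\Sym(G)$ and every central $u$, the only vectors $z$ such that
\begin{equation}\label{late}
(B^\ell z)(\omega)=0\qquad\text{for all }\omega\in\Omega,\ \ 0\le\ell<|\omega-u|,
\end{equation}
are the multiples of $\delta_u$.
\end{lem}

\begin{proof}
Condition \eqref{late} says that $z$ is orthogonal to the sum of the Krylov subspaces
$\operatorname{span}\{B^\ell\delta_\omega:0\le\ell<|\omega-u|\}$.
This sum is always contained in $\delta_u^\perp$. Choose $B$ block diagonal with respect to $\{u\}$ and the sets $P_\omega$ of Lemma \ref{partition}. By Corollary \ref{cyclic}, we can make each $\delta_\omega$, $\omega\neq u$, cyclic for its block. For this $B$ the sum equals $\delta_u^\perp$. Thus some minor of order $|V|-1$ of the spanning vectors is a nonzero polynomial in $B$, and the lemma follows.
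\end{proof}

\begin{thm}\label{alltime}
Let $\Omega$ be $m$-dense and assume \eqref{large}. Then almost every pair $(B,x)$ is determined by the samples $y_\ell$, $\ell\ge0$.
\end{thm}

\begin{proof}
Assume that $B$ has nonzero couplings and satisfies the conclusions of Corollary \ref{cyclic} and Lemma \ref{arrival}. Assume also that all terms are nonzero in the decomposition $x=\sum_jx_j$, $Bx_j=\lambda_jx_j$. Then
\begin{equation}\label{modes}
y_\ell=\sum_jf(\lambda_j)^\ell S_\Omega x_j
\end{equation}
has $|V|$ distinct nodes and nonzero coefficients.

Let $(B',x')\in\Theta$ have the same samples. Geometric sequences with distinct ratios are linearly independent, and $f$ is injective. Hence $B'$ has the same eigenvalues as $B$, and the corresponding components of $x'$ satisfy $S_\Omega x'_j=S_\Omega x_j\ne0$. The matrix $Q$ defined by $Qx_j=x_j'$ is invertible, and
\[
QB=B'Q,\qquad Qx=x',\qquad S_\Omega Q=S_\Omega .
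\]
We must show that $Q$ is diagonal with entries $\pm1$.

Let $u$ be central and $z=Q^{-1}\delta_u$. Then $S_\Omega B^\ell z=S_\Omega(B')^\ell\delta_u$. As $B'\in\Sym(G)$, the vector $z$ satisfies \eqref{late}. So $Q\delta_u$ is a multiple of $\delta_u$. For a central sensor $\omega$ we also have $Q^T\delta_\omega=\delta_\omega$, and therefore $Q\delta_\omega=\delta_\omega$. By symmetry,
\[
Q^TQB=Q^TB'Q=BQ^TQ .
\]
Thus $Q^TQ$ commutes with $B$ and fixes the cyclic vector $\delta_\omega$. It follows that $Q$ is orthogonal. In particular, the set $Z=\{u:Q\delta_u=\pm\delta_u\}$ contains all central sites.

We finish with the zero forcing argument of \cite{BM,WTC}. The coordinate projection $\Pi$ onto $V\setminus Z$ commutes with $Q$. Suppose that some $u\in Z$ has exactly one neighbor $v$ outside $Z$. Then
\[
B_{uv}Q\delta_v=Q\Pi B\delta_u=\Pi B'Q\delta_u=\pm B'_{uv}\delta_v .
\]
Since $B_{uv}\ne0$, this gives $v\in Z$, a contradiction. So no such $u$ exists.

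We claim that $Z$ contains $[0,d]^q\times[2^qw,d-2^qw]^{n-q}$ for $q=0,\ldots,n$. This is known for $q=0$. Assume it for some $q<n$, put $r=2^qw$, and consider the boxes
\[
R_t=[0,d]^q\times[r-t,d-r+t]\times[r+t,d-r-t]^{n-q-1},\qquad0\le t\le r.
\]
They are nondegenerate in the $(q+1)$-st coordinate, by \eqref{large}. Each $v\in R_{t+1}\setminus R_t$ has a neighbor in $R_t$ all of whose other neighbors lie in $R_t$. Hence $R_t\subset Z$ implies $R_{t+1}\subset Z$. The box $R_r$ gives the claim for $q+1$. For $q=n$ we obtain $Z=V$.
\end{proof}

\section{Recovery of the operator and the initial state on a grid}\label{sec:main}

We can now put the three parts together. Write $L_*=(n+2)m^n$.

\begin{thm}\label{main}
For $n\ge1$ and $m\ge2$ there is $d_0=d_0(m,n)$ such that the following holds on the grid $\{0,\ldots,d\}^n$ for $d\ge d_0$. Let $f:\RR\to\RR$ be real analytic with nonvanishing derivative, and let $\Omega$ be $m$-dense.
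\begin{enumerate}
\item Almost every $(B,x)\in\Theta$ is determined by its first $2(3nm)^n+1$ time levels.
\item If $\Omega$ is a product set, almost every $(B,x)$ is determined by its first $L_*+1$ time levels.
\item If $m$ divides $d$ and $\Omega$ is uniform, almost every $(B,x)$ lies on a curve of distinct pairs that have the same first $L_*-1$ time levels.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $d_0\ge nmL_*$ so that \eqref{large} holds for $d\ge d_0$. In cases (1) and (2), Propositions \ref{gridrank} and \ref{onemore} show that, for almost every pair, any pair with the same given samples has the same samples at all times. Theorem \ref{alltime} then applies.

In case (3), the number of scalar samples satisfies
\[
(L_*-1)\Big(\frac dm+1\Big)^n
\le(n+2)d^n\Big(1-\frac1{L_*}\Big)e^{nm/d}<(n+2)d^n\le N.
\]
The rank of $Y_{L_*-1}$ takes its maximal value, which is less than $N$, on an open set of full measure. On this set the constant rank theorem gives fibers of positive dimension.
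\end{proof}

On the infinite lattice, the same threshold decides whether a localized change of the medium and the state can escape detection.

\begin{cor}
Let $f(\lambda)=\lambda$, and place sensors on $m\ZZ^n\subset\ZZ^n$. Let the couplings and diagonal entries of $B$ and the entries of $x$ be independent random variables with densities, the couplings being positive. Consider the pairs with positive couplings that differ from $(B,x)$ in a nonempty finite set of entries. Almost surely, none of them has the same first $L_*+1$ levels as $(B,x)$, and some of them have the same first $L_*-1$ levels.
\end{cor}

\begin{proof}
Almost surely, Theorem \ref{main}(2) applies to the restriction of $(B,x)$ to every cube with corners in $m\ZZ^n$ and side at least $d_0$. Suppose that a modified pair has the same first $L_*+1$ levels. Take such a cube containing the $2L_*$-neighborhood of the changes. The samples at a sensor depend only on the entries within distance $L_*$ of it. At sensors within that distance of a change, restriction to the cube does not alter the samples of either pair. At the other sensors of the cube, the changes have no effect. So the two restricted pairs have equal samples, a contradiction.

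For the second assertion, vary only the entries in a cube of side $d$. There are at least $(n+2)d^n$ of them, and they affect at most $(L_*-1)((d+2L_*)/m+1)^n$ samples in the first $L_*-1$ levels. For large $d$ the second number is smaller. Condition on the other entries and apply the constant rank theorem as before.
\end{proof}

\subsection{Algorithm}
Aldroubi and Krishtal \cite{AK} proposed adapting the Lanczos or Arnoldi process to dynamical sampling. The proof of Theorem \ref{alltime} leads to such a procedure for the recovery of $B$ itself. It applies to almost every pair under the hypotheses of that theorem, and it uses $2|V|$ time levels.

Write $x_j=c_j\phi_j$, where the $\phi_j$ are orthonormal and $c_j>0$. The vectors $r_u=(\phi_j(u))_j$, $u\in V$, are also orthonormal. With $\Lambda=\operatorname{diag}(\lambda_j)$ and $c=(c_j)$, we have
\begin{equation}\label{rows}
\Lambda r_u=\sum_vB_{uv}r_v,\qquad B_{uv}=\langle\Lambda r_u,r_v\rangle,\qquad x(u)=\langle c,r_u\rangle .
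\end{equation}

\medskip
\emph{Step I.} Find the nodes $f(\lambda_j)$ from the annihilating polynomial at one sensor, as in \cite{AK}, and hence the $\lambda_j$. Solve the Vandermonde systems \eqref{modes} for the numbers $x_j(\omega)$.

\emph{Step II.} For each central $u$, solve the linear system
\[
\sum_j\xi_j\lambda_j^\ell\,x_j(\omega)=0,\qquad\omega\in\Omega,\ \ 0\le\ell<|\omega-u|.
\]
By Lemma \ref{arrival}, its solutions are the multiples of $(\phi_j(u)/c_j)_j$. Begin with a central sensor $u$, and normalize the solution by $\sum_j\xi_jx_j(u)=1$. Then $c_j^2=x_j(u)/\xi_j$. This gives $r_\omega=(x_j(\omega)/c_j)_j$ at every sensor, and the unit vector $r_u$, up to sign, at every other central site.

\emph{Step III.} Whenever $r_u$ is known at a site $u$ and at all of its neighbors except $v$, orthogonalize $\Lambda r_u$ against the known vectors and normalize the result. By \eqref{rows}, this Lanczos step produces $\pm r_v$. The boxes $R_t$ show that every site is reached. Read off $B$ and $x$ from \eqref{rows}.

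\medskip
Apart from finding the roots of one polynomial and inverting $f$, the number of arithmetic operations and square roots is polynomial in $|V|$.

\begin{rem}
For uniform sensors on a large grid, the least sufficient number of levels is $L_*$ or $L_*+1$. Proposition \ref{gridrank} gives local uniqueness with $L_*$ levels, for every multiple $d$ of $m$. We have not decided whether global uniqueness also holds with $L_*$ levels, and we do not have an efficient algorithm that works from the short record of Theorem \ref{main}.
\end{rem}

\begin{rem}
All our statements concern exact samples and almost every pair. Full rank gives a local Lipschitz inverse, but we claim no bound on its constant. Subfamilies of measure zero, such as operators with constant coefficients or with zero row sums, are not covered.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ACKM} A.~Aldroubi, C.~Cabrelli, I.~Krishtal, and U.~Molter, \emph{Dynamical sampling: a survey}, arXiv:2511.10769.

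\bibitem{ADK} A.~Aldroubi, J.~Davis, and I.~Krishtal, \emph{Dynamical sampling: time-space trade-off}, Appl. Comput. Harmon. Anal., 34 (2013), pp.~495--503.

\bibitem{AK} A.~Aldroubi and I.~Krishtal, \emph{Krylov subspace methods in dynamical sampling}, Sampl. Theory Signal Image Process., 15 (2016), pp.~9--20; arXiv:1412.1538.

\bibitem{B} M.~I. Belishev, \emph{Recent progress in the boundary control method}, Inverse Problems, 23 (2007), pp.~R1--R67.

\bibitem{BILL} E.~Bl{\aa}sten, H.~Isozaki, M.~Lassas, and J.~Lu, \emph{Gel'fand's inverse problem for the graph Laplacian}, arXiv:2101.10026.

\bibitem{BM} D.~Burgarth and K.~Maruyama, \emph{Indirect Hamiltonian identification through a small gateway}, New J. Phys., 11 (2009), 103019.

\bibitem{CT} J.~Cheng and S.~Tang, \emph{Estimate the spectrum of affine dynamical systems from partial observations of a single trajectory data}, arXiv:2105.02945.

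\bibitem{D} J.~Draisma, \emph{A tropical approach to secant dimensions}, J. Pure Appl. Algebra, 212 (2008), pp.~349--363.

\bibitem{F} A.~Feizmohammadi, \emph{Reconstruction of 1-D evolution equations and their initial data from one passive measurement}, arXiv:2501.10590.

\bibitem{FK} A.~Feizmohammadi and K.~Krupchyk, \emph{Inverse spectral problems with sparse data and applications to passive imaging on manifolds}, arXiv:2507.22723.

\bibitem{G} L.~Gong, \emph{Identification and recovery of linear dynamics from partial trajectories}, arXiv:2610.04455.

\bibitem{LS} M.~Lassas and T.~Saksala, \emph{Determination of a Riemannian manifold from the distance difference functions}, Asian J. Math., 23 (2019), pp.~173--200.

\bibitem{MW} A.~Moradifam and O.~P. Waite, \emph{Inverse wave problems on graphs}, arXiv:2610.21821.

\bibitem{T} S.~Tang, \emph{System identification in dynamical sampling}, Adv. Comput. Math., 43 (2017), pp.~555--580.

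\bibitem{WTC} H.~J. van Waarde, P.~Tesi, and M.~K. Camlibel, \emph{Identifiability of undirected dynamical networks: a graph-theoretic approach}, arXiv:1803.05247.

\end{thebibliography}

\end{document}
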